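# Acyclicity and teachable memories in some nonlinear functional-differential systems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our subject is the set of memories that inputs can write into a recurrent learning network. The activities of the cells $i=1,\dots,n$ obey

$$\dot x_i(t)=-\alpha_i x_i(t)+\beta\sum_{k=1}^n S_k(t)p_{ki}z_{ki}(t)+I_i(t),\qquad S_k(t)=[x_k(t-\tau_k)-\Gamma_k]^+, \tag{1}$$

and the memory traces obey either

$$\dot z_{ji}(t)=-u_jz_{ji}(t)+v_jS_j(t)x_i(t) \tag{2}$$

or

$$\dot z_{ji}(t)=S_j(t)\{-u_jz_{ji}(t)+v_jx_i(t)\}. \tag{3}$$

Here $[w]^+=\max(w,0)$, the $p_{ki}$ are nonnegative, and all other constants are positive. We call $\beta$ the *gain* and $u_j$ the *forgetting rate*. Inputs and initial data are continuous and nonnegative. On successive intervals of length $\min\tau_j$ the equations are linear, so there is a unique global solution, and it is nonnegative. These are Grossberg's embedding fields [8, (3)–(7)], with lags, thresholds and rates that depend on the sending cell, and with zero inhibitory traces.

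A *pattern* is a probability vector in $\mathbf R^n$. The memory of cell $j$ is the pattern $y_j=z_j/|z_j|$, where $z_j=(z_{j1},\dots,z_{jn})$ and $|\cdot|$ is the $\ell^1$ norm.

The limit theorems of [8]–[10] present one pattern, and every cell that samples long enough acquires it. It is also remarked in [8] that thresholds localize memory, since one cell can send signals while the others stay silent. This invites a question. *Which lists of patterns can be taught, one to each cell?* When the sampling cells lie outside the field that they sample, they can be trained one at a time [7]. In (1) they lie inside it. The pattern shown to one cell may make another fire, and so disturb the second cell's memory.

We answer the question for (2) with a common forgetting rate and patterns with positive entries. Such a list can be taught from rest, at some gain, if and only if an explicit directed graph has no cycle. A similar criterion holds for both (2) and (3) when practice never ends and small errors are allowed. We also find two regimes in which cycles can be taught, and we compute the capacity for random patterns.

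Later work on Hebbian networks determines the weights produced by given inputs [6], or gives conditions for contraction [4]. The closest in aim is that of Borra, Cocco and Monasson [3], who treat the shaping of recurrent weights by stimulation as a control problem and give a numerical procedure for it. We know of no earlier description of the attainable memories of (1).

**2. Main results.** An *assignment* is a family $P=(P_j:j\in K)$ of patterns, where $K\subseteq\{1,\dots,n\}$. It is *positive* if all $P_{ji}>0$. Put

$$L_j=e^{\alpha_j\tau_j},\qquad \Delta_{ji}(\theta)=\frac{\theta_i}{\Gamma_i}-L_j\frac{\theta_j}{\Gamma_j}\quad(\theta\in\mathbf R^n). \tag{4}$$

For $j\in K$ and $i\ne j$, draw an *arrow* $j\to i$ if $\Delta_{ji}(P_j)\ge0$. The arrow is *strict* if $\Delta_{ji}(P_j)>0$. Cycles are always directed, and they necessarily lie in $K$.

A solution starts *from rest* if its initial data vanish. We call $P$ *teachable at gain* $\beta$ if there are inputs, vanishing for large $t$, for which the solution from rest satisfies $x(t)\to0$ and $y_j(t)=P_j$ for all $j\in K$ and all large $t$.

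**THEOREM 1.** *Consider* (1) *and* (2) *with all $u_j=u$, and let $P$ be a positive assignment. The following are equivalent:*

(a) *$P$ is teachable at some gain;*

(b) *$P$ is teachable at every sufficiently small gain;*

(c) *the arrows of $P$ form no cycle.*

An arrow $j\to i$ means that cell $j$ cannot be given its pattern unless cell $i$ fires. The theorem says that the resulting interference can be repaired exactly unless it runs in a circle, in which case no timing of the inputs helps. For instance, take two cells with equal thresholds and $L_1=L_2=e^{\alpha\tau}$. For $0<s<1$, the patterns $P_1=(1-s,s)$ and $P_2=(s,1-s)$ can be taught together just when $s/(1-s)<e^{\alpha\tau}$. As in [8], a cell's pattern includes its weight at that cell itself, and this weight enters the criterion.

Condition (c) has a counterpart in economics. Regard $a_{ji}=\Gamma_i/P_{ji}$ as the cost of a bundle $i$ at the prices of observation $j$. Then $j\to i$ reads $a_{ji}\le L_j^{-1}a_{jj}$. This is revealed preference at efficiency level $L_j^{-1}$, in the sense of Afriat [2]. The numbers $V_j$ of §3 play the part of his utility levels [1].

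**COROLLARY 1.** *For the system of Theorem 1, any $n$ positive patterns can be distributed among the $n$ cells so that the resulting assignment is teachable at every sufficiently small gain.*

Indeed, choose the distribution that maximizes $\prod_j P_{jj}$. Moving patterns along a cycle of arrows would multiply this product by at least the product of the $L_j$ on the cycle, which exceeds 1. This is the usual argument for the efficiency of an optimal assignment; compare [5].

The restriction on the gain cannot in general be dropped.

**PROPOSITION 1.** *Under the hypotheses of Theorem 1, if $P$ has no arrows, then it is teachable at every gain. If $P$ has a strict arrow $j\to i$ with $p_{ii}>0$, then it is not teachable at any sufficiently large gain.*

In [8], cell $j$ is shown to learn under the practice condition

$$\int_0^\infty S_j(t)\,dt=\infty. \tag{5}$$

Under (5) the obstruction holds for both learning laws and all forgetting rates.

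**THEOREM 2.** *Consider* (1) *with either* (2) *or* (3).

(a) *Take any bounded solution, with any initial data and inputs. Let $j_1,\dots,j_m$ be distinct cells, $m\ge2$, put $j_{m+1}=j_1$, and suppose that*

$$\liminf_{t\to\infty}\Delta_{j_kj_{k+1}}(y_{j_k}(t))>0,\qquad k=1,\dots,m.$$

*Then none of these cells satisfies* (5).

(b) *Let $P$ be an assignment, not necessarily positive, with no cycle of strict arrows, and let $\varepsilon>0$. If the $u_j$ are sufficiently small, and then $\beta$ is sufficiently small, there are inputs for which the solution from rest is bounded and every $j\in K$ satisfies* (5) *and $\limsup_{t\to\infty}|y_j(t)-P_j|\le\varepsilon$.*

Thus, with suitable rates and gain, $P$ can be held to arbitrary accuracy by bounded solutions under unending practice if and only if it has no cycle of strict arrows. If practice is allowed to stop, two changes in the system remove the obstruction.

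**THEOREM 3.** *An arbitrary positive assignment $P$ is teachable at every sufficiently small gain in each of these cases:*

(a) *the traces obey* (2), *and the $u_j$ are pairwise distinct and less than $2\min_i\alpha_i$;*

(b) *the traces obey* (3), *with a common rate $u$ that is sufficiently small, depending on $P$.*

Such networks can acquire a memory with a cycle of strict arrows and keep it forever in silence. By Theorem 2(a), no bounded solution can keep it if even one cell of the cycle stays in use in the sense of (5).

In Corollary 1 the teacher chooses which cell receives which pattern. When the cells are prescribed, the capacity depends on the time lag. Let $H_k=1+\frac12+\dots+\frac1k$, let $\Pi$ be a Poisson process of rate 1, and put

$$F(\lambda)=\Pr\{\Pi(\lambda H_k)\le k\text{ for all }k\ge1\},\qquad F(\infty)=0.$$

**THEOREM 4.** *In the system of Theorem 1, let all thresholds be equal and all $L_j=L=e^{\alpha\tau}$, where $L$ may depend on $n$. Let $P_1,\dots,P_n$ be independent and uniformly distributed patterns. Let $N$ be the largest size of a set $K$ for which $(P_j:j\in K)$ is teachable at some gain.*

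(a) *With probability tending to 1 as $n\to\infty$, uniformly in $L>1$,*

$$\tfrac17\,n^\rho\le N\le41\,n^\rho,\qquad \rho=\frac1{1+e^{-\alpha\tau}}.$$

(b) *If $n\to\infty$ and $ne^{-\alpha\tau}\to\lambda\in[0,\infty]$, then $\Pr\{N=n\}\to F(\lambda)$. Moreover $F(0)=1$, and $0<F(\lambda)<1$ for $0<\lambda<\infty$.*

The capacity exponent therefore rises from $\frac12$ to $1$ as the lag grows. Teaching all $n$ cells becomes possible in the window $\alpha\tau=\log n+O(1)$.

**3. An inequality.** Put $\xi_i=x_i/\Gamma_i$ and $\varphi(w)=\frac12([w-1]^+)^2$. Let $g_j=1$ under (2) and $g_j=S_j$ under (3), so that in both cases

$$\dot z_j+u_jg_jz_j=v_jS_jx. \tag{6}$$

**LEMMA 1.** *Let $D_{ji}(t)=\Delta_{ji}(z_j(t))$. For $t\ge\tau_j$, and for all $t\ge0$ if the solution starts from rest,*

$$\frac{\dot D_{ji}+u_jg_jD_{ji}}{v_j\Gamma_j}\le\varphi(\xi_i(t))-\varphi(\xi_j(t-\tau_j)). \tag{7}$$

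PROOF. By (1), $e^{\alpha_jt}x_j(t)$ is nondecreasing. Hence

$$L_j\xi_j(t)\ge\xi_j(t-\tau_j). \tag{8}$$

By (6), the left side of (7) equals $\varphi'(\xi_j(t-\tau_j))\{\xi_i(t)-L_j\xi_j(t)\}$. Now use (8), $\varphi'\ge0$, and the convexity inequality $\varphi'(a)(b-a)\le\varphi(b)-\varphi(a)$. ∎

The last inequality is the one behind the cyclic monotonicity of gradients [12], and we use it in the same way.

PROOF OF THEOREM 1, (a) ⇒ (c). For a solution that teaches $P$, put

$$V_j=\int_0^\infty e^{ut}\varphi(\xi_j(t))\,dt.$$

This is finite because $x(t)\to0$. It is positive for $j\in K$, since otherwise $z_j\equiv0$. If $j\to i$, then $D_{ji}(T)\ge0$ for large $T$. Multiplying (7) by $e^{ut}$ and integrating up to a large $T$ gives

$$0\le\frac{e^{uT}D_{ji}(T)}{v_j\Gamma_j}\le V_i-e^{u\tau_j}V_j.$$

So $V$ increases strictly along every arrow, and there is no cycle. ∎

PROOF OF THEOREM 2(a). Choose $c>0$ and $t_0\ge\max\tau_j$ so that $D_{ji}(t)\ge c\,z_{jj}(t)$ for $t\ge t_0$ and for each pair $(j,i)=(j_k,j_{k+1})$. Sum (7) over these pairs and integrate over $[t_0,T]$. The right sides cancel except for integrals over intervals of length $\tau_j$. These integrals, and the values $D_{ji}(T)$, are bounded uniformly in $T$. Therefore $\int_0^\infty g_jz_{jj}\,dt<\infty$ for each cell $j$ of the cycle.

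Integration of (6) now gives $\int_0^\infty S_jx_j\,dt<\infty$. By (8), $x_j(t)\ge\Gamma_j/L_j$ whenever $t\ge\tau_j$ and $S_j(t)>0$. Thus (5) fails. ∎

PROOF OF THE SECOND PART OF PROPOSITION 1. Write $P_{ji}/\Gamma_i=rL_jP_{jj}/\Gamma_j$ with $r>1$, and take a solution that teaches $P$. Suppose that $\xi_i<r$ at all times. Then (8) gives $\xi_i<rL_j\xi_j$ whenever $S_j>0$, and integration of (2) contradicts the definition of $r$. Hence $\xi_i(t_0)\ge r$ for some $t_0$.

Fix $h>0$ with $re^{-\alpha_ih}>1$. On $[t_0+\tau_i,t_0+\tau_i+h]$, both $S_i$ and $x_i$ have positive lower bounds that are independent of $\beta$, $t_0$ and the inputs. By (2), so does $z_{ii}$ on the second half of that interval. Then (1) gives $\xi_i(t_0+\tau_i+h)\ge c\beta$, with $c>0$ independent of the same quantities. If $c\beta\ge r$, the argument repeats forever, contrary to $x(t)\to0$. ∎

**4. Construction of inputs.** The traces depend only on the path $x(t)$. We therefore choose the path first and read off the inputs from (1). Write $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ and $\gamma=\Gamma/|\Gamma|$. Since $L_j>1$, we have $\Delta_{ji}(\gamma)<0$ for all $i,j$.

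A *trial* is a positive $C^1$ path $x:\mathbf R\to\mathbf R^n$ that equals $\Gamma/2$ outside a compact interval and satisfies

$$\dot x_i+\alpha_ix_i>0,\qquad i=1,\dots,n. \tag{9}$$

Thus $x_i$ may rise at any speed, but its logarithmic rate of descent must be less than $\alpha_i$. Cell $j$ *fires* if $x_j>\Gamma_j$ at some time. A *span* of the trial is a compact interval outside which $x=\Gamma/2$ and all the signals $S_j$ vanish. Trials with disjoint spans can be joined into one trial.

The traces of a trial are the solutions of (6) that vanish before its span. After the span, each $y_j$ with $z_j\ne0$ is constant. Under (2) we then have $z_j(t)=e^{-u_jt}R_j$, where

$$R_j=v_j\int e^{u_jt}S_j(t)x(t)\,dt \tag{10}$$

is the *yield*. Yields add when trials are joined. Postponing a trial by $T$ multiplies $R_j$ by $e^{u_jT}$.

**LEMMA 2.** *If a trial ends with $y_j=P_j$ for all $j\in K$, then $P$ is teachable at every sufficiently small gain. Also, for every sufficiently small gain, the unending periodic repetition of a given trial is produced by a bounded solution from rest, after an initial interval without signals.*

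PROOF. Translate the trial so that its span lies in an interval $(1,T)$. Put $x=0$ for $t\le0$. On $[0,1]$ let $x$ rise monotonically to $\Gamma/2$, with zero slope at both ends. On $[T,T+1]$ let $\dot x_i+\alpha_ix_i$ decrease continuously from $\alpha_i\Gamma_i/2$ to $0$, and let it vanish afterwards. These changes create no signals, and $x(t)\to0$.

Define $I_i$ by (1). It is continuous and vanishes for large $t$. Outside the span it equals $\dot x_i+\alpha_ix_i\ge0$. On the span it is nonnegative for small $\beta$, by (9) and compactness. By uniqueness, the path and its traces form the solution from rest.

For a periodic repetition, use the same initial rise. The traces are bounded and (9) holds uniformly after that rise, so the same choice of inputs works. ∎

The next lemma is a form of Grossberg's conditioning procedure [7], in which a cue is followed by a pattern. We use the least intensity that (8) permits.

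**LEMMA 3 (selective trials).** *Let $j$ be a cell and $\theta$ a positive pattern. There are $B>0$ and trials $x^\kappa$, $0\le\kappa\le\kappa_0$, which have a common span and depend continuously on $\kappa$ in the $C^1$ norm, such that*

(i) *cell $j$ fires if and only if $\kappa>0$;*

(ii) *$x^\kappa(t)=B\theta$ whenever $S_j(t)>0$;*

(iii) *no cell $i\ne j$ with $\Delta_{ji}(\theta)<0$ fires.*

PROOF. Take $B$ slightly larger than $\Gamma_j/(L_j\theta_j)$, and put $\omega_i=B\theta_i/\Gamma_i$. Then $L_j^{-1}<\omega_j<1$, and $\omega_i<1$ whenever $\Delta_{ji}(\theta)<0$. Choose $h\in(0,\tau_j/2)$ with $\omega_j>e^{-\alpha_j(\tau_j-h)}$.

Let $\xi_j$ rise from $\frac12$ to the value 1 at time 0, and fall to $\omega_j$ at time $\tau_j-h$. The choice of $h$ allows this to be done smoothly and in accordance with (9). Let it stay at $\omega_j$ until $\tau_j+h$, and then return slowly and monotonically to $\frac12$. For $i\ne j$, let $\xi_i$ move slowly and monotonically from $\frac12$ to $\omega_i$, stay there on $[\tau_j-h,\tau_j+h]$, and return in the same way.

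Finally add $\kappa\psi$ to $\xi_j$, where $\psi\ge0$ is smooth, is supported in $(-h,h)$, and has $\psi(0)>0$. Condition (9) persists for small $\kappa$. The signal $S_j$ is supported in $(\tau_j-h,\tau_j+h)$, and (i)–(iii) follow. ∎

Unless $\kappa$ is specified, a selective trial for $(j,\theta)$ has $\kappa=\kappa_0$.

PROOF OF THE FIRST PART OF PROPOSITION 1. Join selective trials for the pairs $(j,P_j)$, $j\in K$, with a common $\kappa>0$. Only cell $j$ fires in its own trial, so the result ends with $y_j=P_j$. As $\kappa\to0$, all signals tend uniformly to zero, the traces stay bounded, and (9) holds uniformly. For any given $\beta$, the inputs of Lemma 2 are therefore nonnegative when $\kappa$ is small. ∎

We next reduce exact teaching to approximate teaching. Given a positive assignment $P$, fix $\delta\in(0,1)$ so small that the patterns

$$Q_j=\frac{P_j-\delta\gamma}{1-\delta},\qquad j\in K, \tag{11}$$

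are positive and every arrow of $Q$ is an arrow of $P$. This is possible because the absence of an arrow is a strict inequality.

**LEMMA 4.** *There is an $\varepsilon>0$, independent of the $u_j$, with the following property under either* (2) *or* (3). *If some trial ends with $|y_j-Q_j|<\varepsilon$ for all $j\in K$, then some trial ends with $y_j=P_j$ for all $j\in K$.*

PROOF. Define $\eta_j$ by $P_j=(1-\delta)y_j+\delta\eta_j$. Then $|\eta_j-\gamma|<\varepsilon/\delta$. For small $\varepsilon$, therefore, $\eta_j$ is a positive pattern and $\Delta_{ji}(\eta_j)<0$ for all $i\neq j$. A selective trial for $(j,\eta_j)$ fires only cell $j$. It leaves the other memories unchanged and moves $y_j$ along the segment toward $\eta_j$. Since $P_j$ is an interior point of this segment, it suffices to show that every interior point can be reached.

Under (2), the trial $x^\kappa$ postponed by $T$ adds $e^{u_jT}c(\kappa)\eta_j$ to the yield. Here $c$ is continuous and $c(0)=0<c(\kappa_0)$. Taking $T$ large and then adjusting $\kappa$, we can add any positive multiple of $\eta_j$.

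Under (3), $m$ repetitions of $x^\kappa$ replace $z_j$ by

$$e^{-u_jm\sigma}z_j+(1-e^{-u_jm\sigma})\frac{v_jB}{u_j}\,\eta_j, \tag{12}$$

where $\sigma=\sigma(\kappa)=\int S_j\,dt$ for a single trial. The product $m\sigma(\kappa)$ takes all positive values.

In both cases we may thus correct the cells of $K$ one after another. ∎

PROOF OF THEOREM 1, (c) ⇒ (b). The arrows of $Q$ form no cycle. Number the cells of $K$ as $1,\dots,m$ so that all arrows of $Q$ within $K$ lead to larger numbers. Take $\varepsilon$ from Lemma 4.

We work backward in time. Suppose we have a trial in which the cells $1,\dots,k$ do not fire, and which ends with $|y_j-Q_j|<\varepsilon$ for $k<j\le m$. For $k=m$, the constant trial will do. In front of it, place a selective trial for $(k,Q_k)$, moved $T$ time units into the past.

By Lemma 3, the cells $1,\dots,k-1$ still do not fire, and $R_k$ is a positive multiple of $Q_k$. The yields $R_j$ with $k<j\le m$ change by $O(e^{-uT})$. For large $T$, the induction hypothesis therefore holds with $k-1$ in place of $k$. At $k=0$, apply Lemmas 4 and 2.

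Since (b) ⇒ (a) is trivial, Theorem 1 is proved. ∎

This construction uses $2|K|$ selective trials in all.

PROOF OF THEOREM 2(b). For small $\delta>0$, the patterns $P_j'=(1-\delta)P_j+\delta\gamma$ are positive and lie within $\varepsilon/3$ of $P_j$. Every arrow of $P'$ is a strict arrow of $P$, so the arrows of $P'$ form no cycle.

Carry out the preceding induction for $P'$, using the unweighted integrals $\int S_jx\,dt$ in place of (10). Instead of moving the new selective trial far into the past, follow it by many copies of the trial already constructed. This again makes its relative effect on the later cells as small as we please. We obtain a trial for which $\int S_jx\,dt$ is nonzero and, after normalization, lies within $\varepsilon/3$ of $P_j'$, for each $j\in K$.

Repeat this trial with a period $T$ longer than its span, and let $G_j$ be the integral of $g_j$ over a period. For $j\in K$, the solution $z_j$ of (6) is asymptotic to the periodic solution

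$$\frac{v_j}{1-e^{-u_jG_j}}\int_{t-T}^t\exp\Big(-u_j\int_s^tg_j\Big)S_j(s)x(s)\,ds.$$

The exponential factor in the integrand lies between $e^{-u_jG_j}$ and 1. Hence $\limsup|y_j-P_j|\le\varepsilon$ if $u_j$ is small. Condition (5) holds by periodicity, and Lemma 2 supplies the inputs. ∎

Theorem 3 needs trials of great intensity.

**LEMMA 5 (massive trials).** *Let $\theta$ be a positive pattern, and let $0<a<\min\alpha_i$. For every large $A$ there is a trial with span $[-C,\,a^{-1}\log A+C]$ in which $x$ is a multiple of $\theta$ whenever some signal is nonzero. For each cell $j$ and each fixed $w\in[0,2a)$, it satisfies*

$$\int S_j\,dt\le CA,\qquad C^{-1}A^2\le\int e^{wt}S_j|x|\,dt\le CA^2. \tag{13}$$

*The constants $C$ do not depend on $A$.*

PROOF. Choose $b>0$ with $2b\theta_i<\Gamma_i$ for all $i$. Choose a $C^1$ function $\chi$ that vanishes for $t\le0$, equals $e^{-at}$ for $t\ge1$, and has $e^{at}\chi(t)$ nondecreasing. Put $\tau^*=\max\tau_j$ and $t_A=a^{-1}\log(A/b)$, and set

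$$x(t)=(b+A\chi(t))\theta,\qquad 0\le t\le t_A+\tau^*.$$

This path satisfies (9), and it is below threshold for $t\ge t_A$. Its values and slopes at the two ends do not depend on $A$. Join the ends to $\Gamma/2$ by fixed arcs that satisfy (9) and stay below threshold.

All signals are supported in $[0,t_A+\tau^*]$, where $S_j$ and $|x|$ are at most $CAe^{-at}$. On $[\tau^*+1,\tau^*+2]$ both are at least $A/C$. These bounds give (13). ∎

PROOF OF THEOREM 3. By assigning arbitrary positive patterns to the remaining cells, we may assume that $K=\{1,\dots,n\}$. By Lemmas 2 and 4, it suffices to bring each $y_j$ within $\varepsilon$ of the pattern $Q_j$ in (11).

(a) Number the cells and choose $a<\min\alpha_i$ so that $u_1<\dots<u_n<u_{n+1}:=2a$. Suppose that a trial ends with $|y_j-Q_j|<\varepsilon$ for all $j>k$; this is vacuous for $k=n$. Choose $\mu\in(u_k,u_{k+1})$. Take a massive trial for $Q_k$ with $A^2=e^{\mu T}$, and move it $T$ units into the past.

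Its span ends at $-T+\mu T/(2a)+C$, which tends to $-\infty$. For large $T$ it can therefore be placed in front of the given trial. By (13), it adds to $R_j$ a multiple of $Q_k$ of exact order $e^{(\mu-u_j)T}$. This tends to infinity for $j=k$ and to zero for $j>k$. For large $T$ we obtain $|y_j-Q_j|<\varepsilon$ for all $j\ge k$, and downward induction finishes the proof.

(b) Fix $1>s_1>\dots>s_n>\frac12$, and put $A_k=u^{-s_k}$. For $k=1,\dots,n$ in turn, perform two steps. First, repeat a selective trial for $(k,\gamma)$ until $|z_k|\le C/u$. By (12) this is possible with $C$ independent of $u$, and it changes no other trace. Second, perform a massive trial for $Q_k$ with $A=A_k$.

In each massive trial, $u\int S_j\,dt=O(u^{1-s_1})$, so the decay factors in (3) tend to 1 as $u\to0$. By (13), the final traces are

$$z_k=d_kQ_k+O(u^{-1})+O\Big(\sum_{l>k}A_l^2\Big),\qquad d_k\ge C^{-1}A_k^2.$$

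Both error terms are $o(A_k^2)$. Hence $y_k\to Q_k$ as $u\to0$. ∎

**5. Random patterns.** Under the hypotheses of Theorem 4, we may write $P_{ji}=E_{ji}/\sum_kE_{jk}$ with independent standard exponential variables $E_{ji}$. Then $j\to i$ means $E_{ji}\ge LE_{jj}$. By Theorem 1, $N$ is the largest size of a set of cells containing no cycle.

Put $\pi_j=e^{-LE_{jj}}$, so that $\Pr\{\pi_j\le s\}=s^{1/L}$ for $0\le s\le1$. Given all the $\pi_j$, the arrows are independent, and each arrow from $j$ has probability $\pi_j$. The probability that $j$ has no arrow to any of $k$ specified other cells is thus the beta integral

$$q_k=\mathbf E(1-\pi_j)^k=\prod_{i=1}^k\Big(1+\frac1{iL}\Big)^{-1}.$$

Using $(1+1/i)^{1/L}\le1+1/(iL)$ for the first bound, we get

$$q_k\le(k+1)^{-1/L},\qquad 1-q_k\le H_k/L. \tag{14}$$

Let $M_1,M_2,\dots$ be independent positive integer variables with $\Pr\{M_j>k\}=q_k$. Put $Z_m(k)=\#\{j\le m:M_j\le k\}$.

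**LEMMA 6.** *The probability that a given set of $m$ cells contains no cycle equals*

$$\Pr\{Z_m(k)\le k\text{ for all }k\ge1\}. \tag{15}$$

The proof follows a deletion process. A related deletion chain was used for random housing markets by Frieze and Pittel [11].

PROOF. At stage $k=m,m-1,\dots,1$ there remain $k$ cells. Call a remaining cell *blocked* if it has an arrow to another remaining cell, and reveal only which cells are blocked. If all $k$ are blocked, there is a cycle, and we stop. Otherwise delete the unblocked cell of least index, which lies on no cycle. The set contains no cycle exactly when the process deletes every cell.

Initially the cells are blocked independently, each with probability $1-q_{m-1}$. Unblocked cells stay unblocked. Given the history up to stage $k$, the patterns of the blocked cells are independent. Each is conditioned only on having an arrow to one of the other $k-1$ remaining cells, since that event implies that the cell was blocked at all earlier stages. For $k\ge2$, each therefore stays blocked at the next stage independently, with probability $(1-q_{k-2})/(1-q_{k-1})$.

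The sequence $Z_m(k-1)$, $k=m,\dots,1$, is a Markov chain with the same initial law and transitions as the number of blocked cells. It starts at a value at most $m$ and never increases. Hence at the first stage $k$ where it exceeds $k-1$, it equals $k$. This is the stopping rule above, and (15) follows. ∎

PROOF OF THEOREM 4(a). On the event in (15), the $k$th smallest of $M_1,\dots,M_m$ is at least $k$. Hence $\prod_{j\le m}\min(M_j,m)\ge m!$. By (14),

$$\mathbf E\big[\min(M_j,m)^2\big]=\sum_{k=0}^{m-1}(2k+1)q_k\le2m^{2-1/L}.$$

Markov's inequality and $m!\ge(m/e)^m$ now bound (15) by $(2e^2m^{-1/L})^m$. Since $1+1/L=1/\rho$, we obtain

$$\Pr\{N\ge m\}\le\binom nm(2e^2m^{-1/L})^m\le(2e^3nm^{-1/\rho})^m.$$

For $m=\lceil41n^\rho\rceil$, this is at most $(2e^3/41)^m$. It tends to zero because $2e^3<41$ and $m\ge\sqrt n$.

For the lower bound, take $m=\lfloor n^\rho/2\rfloor$. The number of cells with $\pi_j\le1/m$ is binomial, with mean $nm^{-1/L}\ge n^\rho\ge2m$. With probability tending to 1 there are at least $m$ such cells; choose the first $m$. Given the $\pi_j$, each of them independently has no arrow to the others with probability at least $(1-1/m)^{m-1}\ge1/e$. So, with probability tending to 1, at least $m/3$ of them have no arrows among themselves. For large $n$, $m/3\ge n^\rho/7$. Both probability estimates follow from Chebyshev's inequality, uniformly in $L$, because $\rho>\frac12$. ∎

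PROOF OF THEOREM 4(b). Let $n/L\to\lambda<\infty$. For each fixed $k$,

$$n\Pr\{M_j=k\}=\frac{nq_{k-1}}{kL+1}\to\frac\lambda k.$$

By the Poisson limit for multinomial counts, $(Z_n(k))_{k\le k_0}$ converges in law to $(\Pi(\lambda H_k))_{k\le k_0}$ for each fixed $k_0$. For large $n$ and all $k$, (14) gives

$$\Pr\{Z_n(k)>k\}\le\frac{(n(1-q_k))^k}{k!}\le\frac{((\lambda+1)H_k)^k}{k!}. \tag{16}$$

The right side is summable in $k$. It follows from Lemma 6 that $\Pr\{N=n\}\to F(\lambda)$.

Clearly $F(0)=1$. For $\lambda>0$, the condition at $k=1$ gives $F(\lambda)\le(1+\lambda)e^{-\lambda}<1$. To see that $F(\lambda)>0$, choose $k_0$ so that the right sides of (16) for $k>k_0$ have sum less than $\frac12$. They also bound the probabilities of $\Pi(\lambda H_k)>k$ conditional on $\Pi(\lambda H_{k_0})=0$. Hence $F(\lambda)\ge\frac12e^{-\lambda H_{k_0}}$.

Finally, if $n/L\to\infty$, then $Z_n(1)$ is binomial with mean $n/(L+1)\to\infty$. Thus $\Pr\{N=n\}\le\Pr\{Z_n(1)\le1\}\to0$. ∎
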